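\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Regression of the median on the mean of three observations does not characterize the normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Student's $t_2$-distribution is characterized by the relation $E[\mbox{mean}\,|\,\mbox{median}]=\mbox{median}$ for a sample of size three. The normal distribution satisfies the reverse relation, $E[\mbox{median}\,|\,\mbox{mean}]=\mbox{mean}$. We show that it is not the only one. There are non-normal H\"older continuous densities, whose ratio to the normal density is uniformly as close to one as we please, that satisfy the reverse relation for samples of sizes three and four. In contrast, a non-degenerate distribution with finite mean that satisfies it for all odd sample sizes is normal.
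\end{abstract}

\section{Discussion of the Results}

Let $X,X_1,\ldots,X_n$ be independent with a common distribution having a finite mean. Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics, $\bar X_n$ for the sample mean and $M_n$ for the sample median. For even $n$, the median is the average of the two middle observations. Nevzorov et al. \cite{NBA03} prove that, among absolutely continuous laws and up to location and scale, the relation
\begin{equation}\label{forward}
E[\bar X_n\ |\ M_n]=M_n
\end{equation}
for one odd $n\ge3$ characterizes the $t_2$-distribution. Akhundov et al. \cite{ABN04}, Akhundov and Nevzorov \cite{AN10}, and Yanev and Ahsanullah \cite{YA10} obtain weighted and quadratic versions. All these results condition on an order statistic, which reduces the problem to an ordinary differential equation.

Here we interchange the two statistics in (\ref{forward}) and ask which distributions satisfy
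\begin{equation}\label{reverse}
E[M_n\ |\ \bar X_n]=\bar X_n .
\end{equation}
The normal distribution does, because $M_n-\bar X_n$ is then symmetric and independent of $\bar X_n$. For $n=3$, relation (\ref{reverse}) reads
\[
E[X_{2:3}-X_{1:3}\ |\ \bar X_3]=E[X_{3:3}-X_{2:3}\ |\ \bar X_3].
\]
This is the balance of spacings studied in \cite{YA10}, with the mean as the conditioning variable.

There are good reasons to expect a characterization of the normal law. The statistic $\bar X_3-M_3$ has the same sign as $\sum_{i=1}^3(X_i-\bar X_3)^3$. When the third moment is finite, zero regression of the latter on the mean is a classical characterization of normality (see Kagan et al. \cite{KLR73}, Chapter 6, for results of this kind). Moreover, by Lemma 1(iv) below, the linearization of (\ref{reverse}) for $n=3$ at the normal density admits no bounded relative perturbation other than a constant. For characterizations of normality by population medians in exponential families, see Letac et al. \cite{LMP18} and Bar-Lev and Hoessly \cite{BH26}. We know of no earlier answer for (\ref{reverse}). Our main result shows that the expected characterization is false.

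\medskip
{\bf Theorem 1 (non-normal solutions)}\ {\it Let $\varphi$ be the standard normal density. For every $\varepsilon>0$ there is a H\"older continuous probability density $f$, which is not a normal density, such that
\[
(1-\varepsilon)\varphi(x)\le f(x)\le(1+\varepsilon)\varphi(x),\qquad-\infty<x<\infty,
\]
and a sample from $f$ satisfies $E[M_3\,|\,\bar X_3]=\bar X_3$.}
\medskip

The same density serves for other sample sizes and for a whole exponential family. Recall that the third sample $L$-moment (Hosking \cite{H90}) is
\[
\ell_{3,n}=\frac13\binom n3^{-1}\sum_{i<j<k}(X_{k:n}-2X_{j:n}+X_{i:n}).
\]

{\bf Corollary}\ {\it Let $f$ be as in Theorem 1 and let $\theta$ be real. Samples from the density proportional to $e^{\theta x}f(x)$ satisfy (\ref{reverse}) for $n=3$ and $n=4$, and satisfy $E[\ell_{3,n}\,|\,\bar X_n]=0$ for every $n\ge3$.}
\medskip

Thus, at every sample size, the classical characterization fails when the third central moment is replaced by its counterpart based on order statistics. Normality is recovered if (\ref{reverse}) is imposed for all odd $n$.

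\medskip
{\bf Theorem 2 (normal distribution)}\ {\it Let $X$ be non-degenerate with $E|X|<\infty$. Then (\ref{reverse}) holds for every odd $n\ge3$ if and only if $X$ is normal.}
\medskip

{\bf Remarks}\ (i) We do not decide whether (\ref{reverse}) has non-normal solutions for a fixed $n\ge5$, or smooth non-normal solutions for $n=3$. The H\"older exponent that we obtain is very small.

(ii) Theorem 2 is elementary and is included for contrast. Its proof uses product moments, in the spirit of Govindarajulu \cite{G66}.

(iii) To prove Theorem 1 we add faster and faster oscillations to $\varphi$, each correcting an error left by the others. This idea is due to Nash \cite{N54}; see also De Lellis and Sz\'ekelyhidi \cite{DS13}. The obstacle here is that an oscillation leaves a larger error than the one it removes. We cancel that error through samples in which two observations fall in one Gaussian wave packet and the third falls at a prescribed distance from it. This works because every complex Gaussian solves our equation exactly. Three rounds of such cancellations leave errors that are small enough, or concentrated enough, to continue.

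\section{Proofs}

The proof of Theorem 1 rests on four lemmas. Parametrize the plane $u_1+u_2+u_3=0$ by $u=(y+t,y-t,-2y)$. Then $|u|^2/2=t^2+3y^2$, and the median of the coordinates is
\[
\med(u)=y-\sgn(y)\min(|t|,3|y|).
\]
For bounded complex functions on the line define
\begin{align*}
G(a,b,c)(x)&=\iint\med(u)\,e^{-t^2-3y^2}a(x+u_1)b(x+u_2)c(x+u_3)\,dt\,dy,\\
H(a,b)(x)&=-\int|t|\,e^{-t^2}a(x+t)b(x-t)\,dt,\\
Q(a,c)(x)&=\int\sgn(y)\,e^{-3y^2}a(x+y)c(x-2y)\,dy .
\end{align*}
The form $G$ is symmetric, and we write $G(a)=G(a,a,a)$.

We use the uniformly local norms $\|a\|_r=\sup_x\|a\|_{L^r[x,x+1]}$. The {\it spectrum} of a function is the support of its distributional Fourier transform. The spectrum of each of the three forms lies in the sum of the spectra of its arguments. We use Bernstein's inequalities without comment. If $\lambda\ge1$ and the spectrum of $a$ lies in $[-\lambda,\lambda]$, then $\|a'\|_r=O(\lambda\|a\|_r)$ and $\|a\|_\infty=O(\lambda^{1/r}\|a\|_r)$. If it avoids $(-\lambda,\lambda)$, then $\|a\|_r=O(\|a'\|_r/\lambda)$. Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and let $\Pi_\lambda$ be the Fourier multiplier $\chi(\xi/\lambda)$.

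\medskip
{\bf Lemma 1}\ (i) If $p$ is bounded, continuous and positive and $G(p)=0$, then the density proportional to $p\varphi$ satisfies (\ref{reverse}) with $n=3$. Also, $G(g)=0$ if $g$ is a bounded exponential of a complex polynomial of degree at most two.

(ii) For $1\le r\le\infty$,
\[
\|G(a,b,c)\|_r=O(\|a\|_1\|b\|_1\|c\|_r),\qquad\|Q(a,c)\|_r=O(\|a\|_1\|c\|_r).
\]

(iii) We have $\|G(a,b,c)''\|_1=O(\|a\|_{C^2}\|b\|_1\|c\|_1)$ and
\[
\|Q(a,c)'\|_1+\|Q(c,a)'\|_1=O\big((\|a\|_1+\|a'\|_1)\|c\|_1\big).
\]

(iv) We have $G(1,1,e^{i\xi x})=k(\xi)e^{i\xi x}$, where $k$ is entire and has no real zero except $0$.

\medskip
{\bf Proof.}\ (i) The joint density of $\bar X_3$ and the residual vector $u$ is proportional to $e^{-3x^2/2-|u|^2/2}\prod p(x+u_i)$, and $M_3-\bar X_3=\med(u)$. For the second claim, $\prod g(x+u_i)$ is even in $u$, while $\med(u)$ is odd.

(ii) Take the arguments of $a$ and $b$ (for $Q$, the argument of $a$) as variables of integration and apply Minkowski's inequality.

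(iii) Take the arguments of $b$ and $c$ as variables of integration in $G$. The remaining factor is continuous and piecewise $C^2$ in $x$, with at most two corners, and has Gaussian decay. Its second derivative in $x$ is a measure with the same kind of decay, which gives the first bound. In $Q$, take the argument of $c$ as the variable of integration. The remaining factor has one jump as a function of $x$, and $\|a\|_\infty\le\|a\|_1+\|a'\|_1$.

(iv) Let $s(y)=\int\med(u)e^{-t^2}dt$. Then $s''(y)=18\sgn(y)e^{-9y^2}$ and $e^{\xi^2/3}k(\xi)=\int s(y)e^{-3(y+i\xi/3)^2}dy$. Two integrations by parts give
\[
\big(e^{\xi^2/3}k(\xi)\big)''=4i\,e^{\xi^2/3}\int_0^\infty e^{-12y^2}\sin(2\xi y)\,dy .
\]
The last integral has the sign of $\xi$. Further, $k(0)=0$ by oddness, and $k'(0)=0$ because $\med(u)$ is symmetric in $u_1,u_2,u_3$ and these sum to zero. The claim follows.

\medskip
The construction proceeds in steps $j=J,J+1,\ldots$, with $J$ large. At step $j$ put
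\[
d=d_j=\exp(j^{6/5}).
\]
We write $Y\lesssim Z$ for $Y\le d^{o(1)}Z$, where $o(1)\to0$ as $j\to\infty$, uniformly in $J$ and in the data. A function is {\it negligible} if its supremum is $O(d^{-N})$ for every $N$. Estimates within a step are understood up to negligible terms. A function {\it lives} on a set if it is negligible outside that set. Its {\it frequencies} lie in a set if it differs negligibly from a function with spectrum in that set. A number is {\it large} if its modulus is at least $d^{1-o(1)}$.

A multilinear expression is {\it local of order $k$} if it differs negligibly from $\int\kappa(u)\prod_ia_i(x+u_i)\,du$, where
\[
\int|\kappa(u)|(1+d|u|)^N\,du\lesssim d^{-k}\qquad\mbox{for every }N.
\]
Such an expression satisfies H\"older's inequality with the extra factor $d^{-k}$. It lives within distance $d^{-0.999}$ of any set on which one of its arguments lives.

\medskip
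{\bf Lemma 2}\ Let $a,b,c$ be bounded by a fixed power of $d$, and let their frequencies $\xi_1,\xi_2,\xi_3$ be $O(d)$. Put $\eta_i=\xi_i-(\xi_1+\xi_2+\xi_3)/3$.

(a) If $\eta_1,\eta_2,\eta_3$ are always large, then $G(a,b,c)$ is local of order $3$. Its symbol is $W(\xi_1,\xi_2,\xi_3)=(i/3+o(1))/(\eta_1\eta_2\eta_3)$.

(b) If $\xi_1-\xi_2,\eta_1,\eta_2$ are always large, then $H(a,b)$ is local of order $2$, with symbol $(2+o(1))(\xi_1-\xi_2)^{-2}$. Also, $G(a,b,c)-Q(H(a,b),c)$ is local of order $3$.

(c) If $\xi_1-2\xi_3$ is always large, then $Q(a,c)$ is local of order $1$.

(d) If $c$ lives at distance at least $1$ from both $a$ and $b$, then the frequencies with $|\eta_3|>d^{1/2}$ contribute negligibly to $G(a,b,c)$.

\medskip
{\bf Proof.}\ The kernels in (a)--(c) are Gaussians multiplied by the homogeneous functions
\[
\med(u),\qquad-|t|,\qquad y+\sgn(y)(|t|-3|y|)_+,\qquad\sgn(y).
\]
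The second and fourth have Fourier transforms $2\xi^{-2}$ and a multiple of $\xi^{-1}$ away from zero. The first and third are linear on finitely many sectors. Repeated differentiation along the boundary rays turns them into distributions supported at the origin. For instance,
\[
\partial_y(9\partial_t^2-\partial_y^2)\med(u)=-36\,\delta_0 .
\]
Hence their transforms are rational and homogeneous of degree $-3$ off the lines perpendicular to those rays. For $\med(u)$ the lines are $\eta_i=0$, and the transform is $i/(3\eta_1\eta_2\eta_3)$. For the third function the lines are $\xi_1=\xi_2$, $\eta_1=0$ and $\eta_2=0$.

The symbols are the convolutions of these transforms with a Gaussian. At large distance from the singular set, this leaves the leading term unchanged, and derivatives of order $N$ are $\lesssim d^{-k-N}$, where $k$ is the order claimed. Multiplying by a smooth cutoff and inverting the transform proves (a)--(c).

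In (d) we may multiply the kernel by a fixed smooth function that vanishes near $u_3=u_1$ and $u_3=u_2$. All $y$-derivatives of the new kernel are integrable, and the variable dual to $y$ is $-3\eta_3$. This proves (d).

\medskip
We now fix the building blocks. Let $j_m=3(1^2+\cdots+m^2)$, and call the steps $j_{m-1}<j\le j_m$ {\it cycle $m$}. Assign to these $3m^2$ steps, one-to-one, the pairs consisting of a residue class $Z_j\subset\mathbb Z$ modulo $m^2$ and a {\it type} I, II or III. We start at $J=j_{m_0}$ and change the type of this step to $0$. Put
\[
\Lambda_{m_0-1}=d_{J-1},\qquad\Lambda_m=10\,d_{j_m}\quad(m\ge m_0).
\]
In cycle $m$ we have $m^2\asymp j^{2/3}$. The ratio $d_j/d_{j-1}$ grows faster than every power of $j$. On the other hand, $d_i=d_j^{1+o(1)}$ if $i$ and $j$ belong to the same cycle or to adjacent cycles.

Take a smooth real $\psi$ supported in $[-2/3,2/3]$ with $\sum_{z\in\mathbb Z}\psi(x-z)=1$. For $j$ in cycle $m>m_0$ let $\psi_j=\Pi_{\Lambda_{m-1}}\sum_{z\in Z_j}\psi(\cdot-z)$. The multiplier changes this sum negligibly. The $\psi_j$ of a given type and cycle add up to $1$.

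Step $j$ will add functions living within distance $O(R)$ of $Z_j$, where $R=\lceil j^{0.55}\rceil$. Observe that $\exp(O(R^2))\lesssim1$, whereas $\exp(-\mbox{const}\cdot m^4)$ is negligible. Thus pieces attached to different points of $Z_j$ interact negligibly. We describe the construction at one such point, taken as the origin. It is understood that the pieces are then cut off smoothly to intervals of length $O(R)$, added over $Z_j$, and cut off smoothly to their stated frequencies. These cutoffs have a negligible effect.

Let $\omega_1=1$, $\omega_2=\sqrt2$, $\omega_3=-1-\sqrt2$ and $V=\{0,\pm\omega_1,\pm\omega_2,\pm\omega_3\}$. Identify $\Gamma=\mathbb Z+\sqrt2\,\mathbb Z$ with $\mathbb Z^2$. The $\pm\omega_i$ are then the vertices of a hexagon whose only other lattice point is $0$. Let $\Sigma_1$ be the set of positive elements of $\frac13(V+V+V)\setminus V$, and let
\[
\Sigma_2=\tfrac13\Sigma_1\cup\tfrac23\Sigma_1,\qquad\Sigma_3=\tfrac13\Sigma_2\cup\tfrac23\Sigma_2 .
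\]
An element of $\Sigma_k$ has order $3^k$ modulo $\Gamma$; we say that it has {\it class $k$}. List all these numbers as $\sigma_1,\sigma_2,\ldots$, by increasing class and by decreasing size within a class.

With $T$ the absolute integer constant of Lemma 3, put $z_n=(100T)^nR$ and $\Omega_n=j^{2n}d_{j-1}$, and define
\begin{align*}
g_i(x)&=A\exp(-j^{1/5}x^2+\mathrm i\,\omega_idx),&A&=d^{-0.001},\\
C_n(x)&=\rho_n|\zeta_n|^{1/2}\exp\big(-\zeta_n(x-z_n)^2+\mathrm i\,\sigma_ndx\big),&\zeta_n&=w_n^{-2}+\mathrm i\,\Omega_n/w_n .
\end{align*}
The parameters, and an exponent $r_n$ for the norm, are
\[
\begin{array}{llll}
\mbox{class 1:}&\rho_n=d^{-1},&w_n=d^{-0.6},&r_n=2;\\
\mbox{classes 2 and 3:}&\rho_n=d^{-1.265},&w_n=1/\Omega_n,&r_n=1.
\end{array}
\]
The function $C_n$ lives within distance $d^{-1/2}$ of $z_n$. Its frequencies are $\sigma_nd+O(j\Omega_n)$, and its Fourier transform is $O(\rho_n)$. Up to factors $d^{o(1)}$, in class 1 we have
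\[
\|C_n\|_1=d^{-0.8},\qquad\|C_n\|_2=d^{-0.5},\qquad\|C_n\|_\infty=d^{-0.2},
\]
and in classes 2 and 3 we have $\|C_n\|_1=\rho_n$.

\medskip
{\bf Lemma 3}\ There is an absolute integer $T$ with the following property. Fix $n$ and omit it from the notation. Let $p,B,e$ have frequencies within $O(\Omega/j)$ of $0$, $2\sigma d$, $3\sigma d$, respectively. Let $|p|\le2$ and $\|B\|_1\lesssim\|C\|_1$, and let $B$ and $e$ live on $[-z/50,z/50]$. Suppose that
\[
\|e+6G(B,p,C)\|_r\lesssim\beta,\qquad d^{-5}\le\beta\le d^{-0.001}\rho^3 .
\]
Then there is a function $c$ living on $[-Tz,-z/2]$, with frequencies $\sigma d+O(\Omega/j)$ and with $\|c\|_r\lesssim\beta/\rho^2$, such that
\begin{equation}\label{residual}
\|G(C+c)+6G(B,p,C+c)+e\|_r\le d^{-10}.
\end{equation}

{\bf Proof.}\ All functions involved, except $p$, live on an interval of length $O(R)$. After a cutoff, their local and global norms therefore agree up to a factor $d^{o(1)}$. By Lemmas 2(b) and 1(ii), if $a$ has frequencies $\sigma d+o(d)$, then
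\begin{equation}\label{half}
\|G(B,p,a)\|_r\lesssim d^{-2}\|B\|_1\|a\|_r .
\end{equation}

Let $a$ and $b$ live to the left of $-z/2$. In $G(a,b,C)$ we may replace $\med(u)$ by $y+|t|$. Integration in $t$ leaves two terms of the form $\int s(y)S(x+y)C(x-2y)\,dy$, with $s$ a fixed Schwartz function and $\|S\|_r\lesssim\|a\|_1\|b\|_r$. Writing $s$ as a Fourier integral expresses each term as a superposition of modulated and dilated convolutions with $C$. Plancherel's theorem for $r=2$, and Young's inequality for $r=1$, give
\begin{equation}\label{Ccc}
\|G(a,b,C)\|_r\lesssim\rho\|a\|_r\|b\|_r .
\end{equation}

In $G(C,C,a)$ we may replace $\med(u)$ by $y-|t|$. Since $C(s+t)C(s-t)=C(s)^2e^{-2\zeta t^2}$, we obtain
\[
G(C,C,a)(x)=I\int\ell(s-x)\,C(s)^2a(3x-2s)\,ds,
\]
where $I=(\pi/(1+2\zeta))^{1/2}$ and $\ell(y)=(y-I/\pi)e^{-3y^2}$. Let $La$ be the same expression with $\ell(z-x)$ in place of $\ell(s-x)$. As $\ell$ is uniformly Lipschitz,
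\begin{equation}\label{freeze}
\|G(C,C,a)-La\|_r\lesssim\rho^2|\zeta|^{1/2}w^2\|a\|_r\lesssim d^{-0.4}\rho^2\|a\|_r .
\end{equation}
Now $La(x)=\ell(z-x)(\mathcal Ma)(3x-2z)$. Here $\mathcal M$ is the multiplier $\exp(-(\xi-\sigma d)^2/2\zeta)$, times a constant of modulus $\asymp\rho^2$. Invert $\mathcal M$ on $|\xi-\sigma d|\le\Omega$, using the cutoff $\chi((\xi-\sigma d)/\Omega)$. The inverse has norm $O(\rho^{-2})$ on $L^r$. For $r=2$ this holds because $\Re(1/\zeta)\le\Omega^{-2}$. For $r=1$ it holds because $\zeta=(1+i)\Omega^2$, so that the symbol is a multiple of a shifted dilate of a fixed test function. The $N$th derivative of the symbol is $O(\rho^{-2}w^N)$, so its kernel lives on $[-d^{-1/2},d^{-1/2}]$. Finally, $1/\ell$ and each of its derivatives are $\lesssim1$ on $[z/2,O(z)]$.

Consequently, let $D$ have frequencies $3\sigma d+O(\Omega/j)$ and live where $3x-2z\in[-\tau z,-0.9z]$, with $\tau$ bounded. Then we can solve $3La=-D$, up to a negligible function, with $\|a\|_r\lesssim\rho^{-2}\|D\|_r$. The solution has frequencies $\sigma d+O(\Omega/j)$ and lives within distance $o(1)$ of the image under $x\mapsto3x-2z$ of the set where $D$ lives.

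Start with $c=0$. Take for $D$ the function inside the norm in (\ref{residual}), replace $c$ by $c+a$, and do this $10^4$ times. We check that the conditions on $D$ persist. Since $G(C)=0$,
\[
D=e+6G(B,p,C)+6G(B,p,c)+3G(C,C,c)+3G(C,c,c)+G(c).
\]
All six terms have frequencies $3\sigma d+O(\Omega/j)$. For those containing $C$ this follows from Lemma 2(d); in $G(B,p,C)$, Lemma 2(b) allows us first to cut $p$ off near $B$. A value of $G$ lives at the averages of the points where its arguments live, with $p$ counted at the position of $B$. Hence the first two terms live where $3x-2z\in[-2.1z,-0.95z]$. If $c$ lives on $[-\tau z,-0.95z+o(1)]$, the others live where $3x-2z\in[-(3\tau+3)z,-0.95z+o(1)]$. This also determines $T$.

By (\ref{half}), (\ref{Ccc}), (\ref{freeze}) and Lemma 1(ii), each repetition multiplies the bound for $\|D\|_r$ by a factor
\[
\lesssim d^{-0.4}+d^{-2}\rho^{-2}\|C\|_1+\beta/\rho^3+(\beta/\rho^3)^2\lesssim d^{-0.001}.
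\]
The lemma follows.

\medskip
Some Gaussians of later steps act too strongly on the functions of step $j$ to be treated as errors. They are known in advance, so we allow for them at step $j$. Let $\mathcal G_i$ consist of the functions $g_1$, $g_2$ and the $C_n$ of class 1 at step $i$, together with $g_3$ if $i=J$. Each is summed over $Z_i$ and cut off as above, so it is periodic. Put $\nu_g=d_i^{0.01}$ for $g_1,g_2,g_3$ and $\nu_g=d_i^{0.61}$ for the $C_n$.

Let $g\in\mathcal G_i$ and $H_g=H(g,\bar g)$, and let $a$ have frequencies $o(d_i)$. Lemma 2(b) at step $i$ gives
\begin{equation}\label{lead}
G(g,\bar g,a)=Q(H_g,a)+(\mbox{local of order }3),\qquad\|H_g\|_1\lesssim d_i^{-2}\|g\|_2^2 .
\end{equation}
For $|u|\le d_i^{-0.999}$, the quadratic phases cancel in the product $g(x+u_1)\bar g(x+u_2)$, and its frequencies in $x$ have modulus at most $\nu_g^{0.99}$. So the same holds for $H_g$, and the frequencies of $G(g,\bar g,a)$ lie within $\nu_g^{0.99}$ of those of $a$. We also have
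\begin{equation}\label{Hg}
\|H_g\|_1+\|H_g'\|_1\lesssim d_i^{-2.002}.
\end{equation}
For the $C_n$ this follows from Bernstein's inequality. For $g_1,g_2,g_3$ it holds because $H_g$ is a constant multiple of $|g|^2$.

At step $j$ define
\[
P_ja=6\,\Pi_{4d}\sum_{i>j}\ \sum_{g\in\mathcal G_i,\ \nu_g\le d}G(g,\bar g,a).
\]
Suppose that the frequencies of $a$ are large and lie in $[-3d,3d]$. By (\ref{lead}), (\ref{Hg}) and Lemma 2(c), $|P_ja|$ is bounded by a local expression of order $3$ in $|a|$. The frequencies of $P_ja$ lie within $d^{0.99}$ of those of $a$.

The next lemma performs one step. Write $\delta(x)$ for the distance from $x$ to $\mathbb Z$.

\medskip
{\bf Lemma 4}\ Let $p$ and $D$ be real, with $|p|\le2$ and with spectra in $[-20d_{j-1},20d_{j-1}]$. According to the type of step $j$, assume the following and define $K_j$.
\begin{itemize}
\item[I.] $\|D\|_1\lesssim d^{-4.52}$. Put $K_j=-\psi_jD$.
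\item[II.] $\|D\|_1\lesssim d^{-4.265}$ and $\|\delta D\|_1\lesssim d^{-5.265}$. Put $K_j=-\psi_jD$.
\item[III.] $\|D\|_1\lesssim d^{-3.522}$, and the frequencies of $D$ are large. Put $K_j=-Q(\psi_jD,p)$.
\item[0.] $\|D\|_\infty\le d^{-3.02}$, and $D$ has spectrum in $[-2/J,2/J]$. Here $K_J$ is a real function, given in the proof, with spectrum $O(d)$, $\|K_J\|_{C^3}\lesssim d^{-3}$ and $\Pi_{1/J}(K_J-D)=0$.
\end{itemize}
Then there is a real $q_j\ne0$, with spectrum in $\{\mbox{const}\cdot d\le|\xi|\le3d\}$ and $\|q_j\|_\infty\lesssim d^{-0.001}$, such that
\begin{equation}\label{step}
G(p+q_j)-G(p)+P_jq_j=K_j+6\sum_{g\in\mathcal G_j}G(g,\bar g,p)+\pi_j+Q(\mu_j,p)+e_j .
\end{equation}
The functions $\pi_j$, $\mu_j$, $e_j$ are real. Their spectra lie in $[-10d,10d]$, $o(d)$ and $O(d)$, respectively, and
\[
\|\pi_j\|_1\lesssim d^{-4.265},\quad\|\delta\pi_j\|_1\lesssim d^{-5.265},\quad\|\mu_j\|_1\lesssim d^{-3.526},\quad\|e_j\|_1\lesssim d^{-4.522}.
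\]
The function $\pi_j$ does not depend on $D$.

\medskip
{\bf Proof.}\ We take
\[
q_j=2\Re\Big(U_1+U_2+U_3+\sum_nB_n\Big),\qquad B_n=C_n+c_n .
\]
The $c_n$ will come from Lemma 3. Each $U_i$ will live on $[-R,R]$, have frequencies $\omega_id+O(d_{j-1})$, and satisfy $\|U_i\|_\infty\lesssim A$.

{\it Choice of the $U_i$.} In types I and II, let $\tilde D$ be obtained from $D$ by the multiplier $1/W(\omega_1d,\omega_2d,\omega_3d+\xi)$. By Lemma 2(a) and its proof, this operation is local of order $-3$. Put $U_1=g_1$, $U_2=g_2$ and
\[
U_3=b=-\frac{\psi(x)}{12A^2}\exp(2j^{1/5}x^2+i\omega_3dx)\,\tilde D(x).
\]
The form $G(g_1,g_2,b)$ is local. Its factors $\exp(-j^{1/5}x^2)$ and $\psi(x)\exp(2j^{1/5}x^2)$ and their derivatives are $\lesssim1$. Taking these factors outside the integral, we find that $12\Re G(U_1,U_2,U_3)=-\psi D$, with an error of norm $\|\cdot\|_1\lesssim d^{-1}\|D\|_1$.

In type I, $\|b\|_1\lesssim d^{-1.518}$, so $\|G(b)\|_1\lesssim d^{-4.554}$. In type II, $\|b\|_1\lesssim d^{-1.263}$ and $\|xb\|_1\lesssim d^{-2.263}$. Since $|\med(u)|\le2\sum|x+u_i|$, we then have
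\[
\|G(b)\|_1\lesssim\|b\|_1^2\|xb\|_1\lesssim d^{-4.789}.
\]

In type III, write $D=2\Re D^+$, where $D^+$ has positive frequencies and $\|D^+\|_1\lesssim\|D\|_1$. Obtain $\tilde D$ by dividing the transform of $D^+$ by the symbol of $H$ at $(-d,d+\xi)$. Put $U_1=g_1+b$, $U_2=g_2$, $U_3=0$, where
\[
b=-\frac{\psi(x)}{6A}\exp(j^{1/5}x^2+idx)\,\tilde D(x),\qquad\|b\|_1\lesssim d^{-1.521}.
\]
As before, $12\Re H(\bar g_1,b)=-\psi D$ with an error of norm $\lesssim d^{-1}\|D\|_1$. We place this error in $\mu_j$. By Lemma 2(b), $12\Re G(\bar g_1,b,p)$ then yields $K_j$, with an error of norm $\lesssim d^{-3}A\|b\|_1\lesssim d^{-4.522}$.

Still in type III, $G(U_1)=3G(g_1,g_1,b)+3G(g_1,b,b)+G(b)$. The frequencies of $e^{-idx}b$ are large and positive. So the first term is local, with norm $\lesssim d^{-3}A^2\|b\|_1$. For the second, remove the factor $e^{idx}$ from each argument. The result has large frequencies, and Lemma 1(iii) bounds its norm by $\lesssim d^{-2}\|b\|_1^2$. The third has norm $O(\|b\|_1^3)$.

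In type 0, put $U_1=g_1$, $U_2=g_2$, $U_3=e^{i\vartheta}g_3$ and $b=0$. Let $\gamma(x)=\exp(-3J^{1/5}x^2)$. Then $G(g_1,g_2,g_3)$ is a constant multiple of $\gamma$, and by Lemma 2(a) the constant has modulus $\asymp A^3d^{-3}$. Hence, at each $z\in Z_J$, we can arrange
\[
12\Re G(U_1,U_2,U_3)=t_z\gamma(\cdot-z)
\]
for any real $t_z$ with $|t_z|\le d^{-3.01}$, by a phase $\vartheta$ depending continuously on $t_z$. Solve $\gamma*\tilde D=D$ with $\tilde D$ having the spectrum of $D$, so that $\|\tilde D\|_\infty\lesssim\|D\|_\infty$. Take $t_z=m_0^2\tilde D(z)$ and $K_J=\Pi_d\sum_{z\in Z_J}t_z\gamma(\cdot-z)$. By Poisson's summation formula, $K_J-D$ has no spectrum in $|\xi|<2\pi/m_0^2-2/J$. Thus $K_J$ has the stated properties.

In all four types we have obtained
\begin{equation}\label{self}
\|G(U_i)\|_1\lesssim d^{-4.522},\qquad\|b\|_2^2\lesssim d\|b\|_1^2\lesssim d^{-1.526}.
\end{equation}

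{\it The terms on the left of (\ref{step}).} Give $p$, $U_i$, $B_n$ the labels $0$, $\omega_i$, $\sigma_n$, and give their conjugates the opposite labels. Expand the left side by multilinearity. The label of a term is the sum of the labels of its arguments, and $P_j$ preserves labels. The finitely many labels do not depend on $j$, and each argument has frequencies $(\mbox{label}+o(1))d$. So the hypotheses of Lemma 2 can be checked on the labels.

The $U_i$ and their conjugates form one group, and each pair $B_n,\bar B_n$ forms another. Different groups live at distance at least $R$ from each other. Consider a term involving more than one group. If it contains $p$, split $p$ smoothly into two parts, each separated from one of the other two arguments. By Lemma 2(d), such a term is negligible unless the label of an argument from one group is the average of the other two labels. Since $2\sigma_n\notin\Gamma$, and since three different groups would need three equal labels, the only surviving terms are
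\[
6G(B_{n'},p,B_n)\quad\mbox{with}\quad\sigma_{n'}=2\sigma_n
\]
and their conjugates. Here $n'<n$, and the two classes agree.

Apart from conjugates, the terms involving only the first group and $p$ are the following. With label $0$ there are $6G(U_i,\bar U_i,p)$ and $12\Re G(U_1,U_2,U_3)$. With label $3\omega_i$ there is only $G(U_i)$, because $\omega_i$ is a vertex of the hexagon. All the others have labels in $3\Sigma_1$. They are local of order $3$ by Lemma 2(a), or are of the form $P_jU_i$, so their supremum is $\lesssim Ad^{-3}$.

Apart from conjugates, the terms involving only $B=B_n$, $\bar B$ and $p$ are
\[
G(B),\qquad3G(B,B,p),\qquad3G(B,p,p)+3G(B,B,\bar B)+P_jB,\qquad6G(B,\bar B,p),
\]
with labels $3\sigma_n$, $2\sigma_n$, $\sigma_n$, $0$. The two middle expressions live near $B$ and have norm $\|\cdot\|_1\lesssim d^{-3}\|B\|_1$.

{\it Choice of the $c_n$.} By this list, the terms with label $3\sigma_n$ add up to
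\[
G(B_n)+6G(B_{n'},p,B_n)+e .
\]
The middle term may be absent. The function $e$ depends only on $p$, the $U_i$, and the functions $B$ of the preceding class. We may therefore apply Lemma 3 successively for $n=1,2,\ldots$. Its conditions on position and frequency hold by the choice of $z_n$ and $\Omega_n$. Using (\ref{half}), we obtain these bounds:
\[
\begin{array}{c|cccc}
\mbox{class}&\|e\|_r\ (=\beta)&\|G(B_{n'},p,C_n)\|_r&\|c_n\|_r&\|B_n\|_1\\ \hline
1&d^{-3.001}&d^{-3.3}&d^{-1.001}&d^{-0.8}\\
2&d^{-3.8}&d^{-4.53}&d^{-1.27}&d^{-1.265}\\
3&d^{-4.265}&d^{-4.53}&d^{-1.735}&d^{-1.265}
\end{array}
\]
In each row $\beta\le d^{-0.001}\rho^3$, as required. Also $\|B_n\|_\infty\lesssim d^{-0.2}$, which gives the bound for $q_j$.

{\it The remaining terms.} The residuals (\ref{residual}) and the $G(U_i)$ go into $e_j$. The only other terms with non-zero labels are those with labels $\pm\sigma_n$ and $\pm2\sigma_n$ for $\sigma_n$ of class 3. Put
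\[
\pi_j=2\Re\sum_{\sigma_n\in\Sigma_3}\big(3G(C_n,p,p)+P_jC_n\big).
\]
Since $z_n$ is an integer, $\|\delta C_n\|_1\lesssim d^{-1}\rho_n$. Locality then gives both bounds for $\pi_j$. The rest of these terms have norm
\[
\lesssim d^{-3}(\|c_n\|_1+\|B_n\|_2^2)\lesssim d^{-4.53},
\]
and they go into $e_j$.

Among the terms with label $0$, we have already identified $K_j$, and the terms $6G(g,\bar g,p)$ appear in (\ref{step}). In class 1, $G(C_n,\bar c_n,p)$ is negligible by Lemma 2(b). What is left are the terms $6G(a,\bar a,p)$, where $a$ is $b$, a $c_n$ of class 1, or a $B_n$ of class 2 or 3. By (\ref{self}) and the table, $\|a\|_2^2\lesssim d^{-1.526}$. Lemma 2(b) splits each such term into $Q(6H(a,\bar a),p)$, with $\|H(a,\bar a)\|_1\lesssim d^{-3.526}$, and a term of norm $\lesssim d^{-4.526}$. We place $6H(a,\bar a)$ in $\mu_j$. The latter term, and all negligible terms, go into $e_j$. This proves the lemma.

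\subsection{Proof of Theorem 1}

A step also produces errors at low frequencies, and these must be corrected by earlier steps. We therefore find all the corrections at once, as a fixed point.

Let $\mathcal K$ be the set of sequences $\big(h,v,(e^{(m)},\mu^{(m)})_{m\ge m_0}\big)$ of bounded real functions with the following spectra and bounds:
\[
\begin{array}{lll}
h:&|\xi|\le2/J,&\|h\|_\infty\le d_J^{-3.02};\\[2pt]
v:&|\xi|\le2\Lambda_{m_0-1},&\|v\|_1\le d_J^{-1.52};\\[2pt]
e^{(m)},\ \mu^{(m)}:&\Lambda_{m-1}\le|\xi|\le2\Lambda_m,&\|e^{(m)}\|_1\le\Lambda_m^{-4.52},\quad\|\mu^{(m)}\|_1\le\Lambda_m^{-3.522}.
\end{array}
\]
This set is convex. By Bernstein's inequalities and the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence of each component.

Given a point of $\mathcal K$, put $p_{J-1}=1+v$ and $p_j=p_{j-1}+q_j$, where $q_j$ is supplied by Lemma 4 with $p=p_{j-1}$. At step $J$ use $D=h$. In cycle $m+1$ use $D=e^{(m)}$ for type I and $D=\mu^{(m)}$ for type III. For type II use the sum of the $\pi_i$ produced in cycle $m$. The hypotheses of Lemma 4 hold for large $m_0$, because
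\begin{equation}\label{close}
\|v\|_\infty+\sum_{j\ge J}\|q_j\|_\infty\le d_J^{-0.001+o(1)} .
\end{equation}
Let $p=\lim p_j$. Write $p^{(m)}=p_{j_m}$ for $m\ge m_0$, and $p^{(m_0-1)}=1+v$. Put
\[
\mu=\sum_{j\ge J}\mu_j,\qquad\Delta_{m_0-1}=\Pi_{\Lambda_{m_0-1}},\qquad\Delta_m=\Pi_{\Lambda_m}-\Pi_{\Lambda_{m-1}}\quad(m\ge m_0).
\]

Now add (\ref{step}) over $j$. All the series converge uniformly, and the $\pi_j$ cancel against the $K_j$ of type II. We obtain
\begin{equation}\label{total}
G(p)=3G(1,1,v)+h-\sum_{m\ge m_0}e^{(m)}+\sum_{m\ge m_0}Q\big(\Delta_m\mu-\mu^{(m)},p^{(m)}\big)+\mathcal E,
\end{equation}
where $\mathcal E$ is the sum of the terms in 1--4 below.

Call a function $S$ {\it small at scale $\nu\ge d_J$} if its spectrum is $O(\nu)$ and
\[
\|S'''\|_1\le\nu^{-1.522+o(1)},\qquad\|\Pi_{1/J}S\|_\infty\le\nu^{-3.04+o(1)} .
\]
Both bounds follow if $\|S\|_1\le\nu^{-4.522+o(1)}$. We show that every term of $\mathcal E$ is small at some scale $d_i$ or $\nu_g$.

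1. {\it The $e_j$.} These are small at scale $d_j$ by Lemma 4.

2. {\it The terms $\pm Q(a,q_i)$.} They arise when $p_{j-1}$ is replaced by $p^{(m)}$ in $Q(a,p_{j-1})$, where $a=\Delta_m\mu_j$ with $m\ge m_0-1$, or $a=\psi_j\mu^{(m)}$. Note that $\Delta_m\mu_j=0$ if $j$ precedes cycle $m$. So either $j\le i$ and both lie in cycle $m$, or $q_i$ comes after $p^{(m)}$ and $i<j$. In both cases the spectrum of $a$ is $o(d_i)$ and $d_j\ge d_i^{1-o(1)}$. By Lemma 2(c), the terms with a given $i$ have total norm at most $d_i^{-4.522+o(1)}$.

3. {\it The terms $K_J-h$, $G(v)$, $3G(1,v,v)$ and $Q(\Delta_{m_0-1}\mu,1+v)$.} These are small at scale $d=d_J$. For the first this follows from Lemma 4. For the others, write $a=\Delta_{m_0-1}\mu$. Lemma 1(ii) and (iii) give
\begin{align*}
\|G(v)\|_1&\lesssim d^{-4.56},&\|G(1,v,v)\|_1+\|G(1,v,v)''\|_1&\lesssim d^{-3.04},\\
\|Q(a,v)\|_1&\lesssim d^{-5},&\|Q(a,1)\|_1+\|Q(a,1)'\|_1&\lesssim d^{-3.526}.
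\end{align*}

4. {\it What is left of $6G(g,\bar g,p_{i-1})$, $g\in\mathcal G_i$, after the $P_jq_j$ are subtracted.} Functions that are negligible at step $i$ and have spectrum $O(d_i)$ are small at scale $d_i$. Up to such functions, the term left is $6G(g,\bar g,p_g)$, where
\[
p_g=1+v+\sum_{d_j<\nu_g}q_j .
\]

If $\nu_g>d_J$, this term has frequencies $O(\nu_g)$. By (\ref{lead}), its norm is at most $d_i^{-2+o(1)}\|g\|_2^2\le\nu_g^{-4.9}$. So it is small at scale $\nu_g$.

If $\nu_g\le d_J$, then $p_g=1+v$ and $i\le50J$, and we claim smallness at scale $d_J$. By (\ref{lead}), (\ref{Hg}) and Lemma 1,
\[
\|G(g,\bar g,v)\|_1\lesssim d_J^{-3.522},\qquad\|G(g,\bar g,v)'''\|_1\lesssim d_J^{-1.522},
\]
and
\[
\|G(g,\bar g,1)'''\|_1\lesssim\nu_g^2d_i^{-2}\|g\|_2^2\lesssim d_i^{-1.78}.
\]
The function $G(g,\bar g,1)$ has period $O(J^{2/3})$. Its mean is zero, since the symbol of $G$ is odd and symmetric and hence vanishes at $(\xi,-\xi,0)$. Therefore $\Pi_{1/J}G(g,\bar g,1)=0$, and the claim holds.

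The scales $d_i$, $d_i^{0.61}$ and $d_i^{0.01}$ grow at least geometrically in $i$, and each carries a number of terms that is at most polynomial in $i$. Summing, we get
\begin{equation}\label{sum1}
\|\Pi_{1/J}\mathcal E\|_\infty\le d_J^{-3.04+o(1)},\qquad\|\mathcal E'''\|_1\le d_J^{-1.522+o(1)}.
\end{equation}
Only scales of at least $\mbox{const}\cdot\Lambda_{m-1}$ contribute to $\Delta_m$. Thus, for $m\ge m_0$,
\begin{equation}\label{sum2}
\|\Delta_m\mathcal E\|_1\le\Lambda_m^{-4.522+o(1)},\qquad\|\Delta_m\mu\|_1\le\Lambda_m^{-3.526+o(1)}.
\end{equation}

Define a new sequence by
\[
\tilde h=-\Pi_{1/J}\mathcal E,\qquad\tilde e^{(m)}=\Delta_m\mathcal E,\qquad\tilde\mu^{(m)}=\Delta_m\mu,
\]
and let $\tilde v$ be the result of applying to $\mathcal E'''$ the multiplier
\[
-\frac{\chi(\xi/\Lambda_{m_0-1})-\chi(J\xi)}{3(i\xi)^3k(\xi)} .
\]
Then $3G(1,1,\tilde v)=-(\Delta_{m_0-1}-\Pi_{1/J})\mathcal E$. By Lemma 1(iv), the denominator vanishes only at $0$, and to finite order. By Lemma 2(a) and its proof, it tends to a non-zero constant at infinity, and its $N$th derivative is $O(|\xi|^{-N})$. Splitting the multiplier into $O(J^{6/5})$ dyadic pieces shows that its kernel has $L^1$ norm $J^{O(1)}=d_J^{o(1)}$.

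By (\ref{sum1}) and (\ref{sum2}), the new sequence lies in $\mathcal K$ when $m_0$ is large. The resulting map of $\mathcal K$ into itself is continuous. Indeed, each step uses a fixed finite number of operations: products, fixed cutoffs, affine substitutions, integrations against integrable kernels, and the continuous choice of the phases $\vartheta$. All of these preserve bounded locally uniform convergence, and the series converge uniformly over $\mathcal K$.

The Schauder--Tychonoff theorem states that a continuous self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. At a fixed point of our map, (\ref{total}) becomes
\[
G(p)=-\Delta_{m_0-1}\mathcal E-\sum_{m\ge m_0}\Delta_m\mathcal E+\mathcal E=0 .
\]

Let $f=p\varphi/\int p\varphi$. By (\ref{close}), $|f/\varphi-1|\le\varepsilon$ for large $m_0$. By Lemma 1(i), $f$ satisfies (\ref{reverse}) with $n=3$. The bounds $\|q_j\|_\infty\lesssim d_j^{-0.001}$ and $\|q_j'\|_\infty\lesssim d_j^{0.999}$ show that $f$ is H\"older continuous with every exponent below $0.001$.

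Finally, $1+v,q_J,q_{J+1},\ldots$ have disjoint spectra and $q_J\ne0$, so $p$ is not constant. If $f$ were normal, $\log p$ would be a bounded polynomial and hence constant. So $f$ is not normal, and Theorem 1 is proved.

\subsection{Proof of the Corollary}

Multiplying the density by $e^{\theta x}$ does not change the conditional law of a sample given its sum. So it suffices to take $\theta=0$. For any three of the observations, the difference between their median and their mean has conditional expectation zero given their sum and the other observations. It therefore has conditional expectation zero given $\bar X_n$. The average of these differences over all triples is $-\ell_{3,n}$. For $n=4$ this average also equals $M_4-\bar X_4$.

\subsection{Proof of Theorem 2}

We have seen that normal samples satisfy (\ref{reverse}). Conversely, assume (\ref{reverse}) for all odd $n\ge3$; it is trivial for $n=1$. Since $P(|M_3|>x)\le3P(|X|>x)^2$ and $xP(|X|>x)\le E|X|$, we have $EM_3^2<\infty$. Jensen's inequality gives $E\bar X_3^2<\infty$, so $X$ has a finite variance $\sigma^2>0$. We may assume that $EX=0$.

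Let $x(s)$ be the quantile function of $X$, and write $X_i=x(S_i)$ with $S_i$ independent and uniform on $(0,1)$. Put $\tau(s)=\int_s^1x(t)\,dt$, which is positive on $(0,1)$. For $n=2r+1$, the median $S$ of the $S_i$ has density $w_r(s)$ proportional to $[s(1-s)]^r$. The linear span of $w_0,w_1,\ldots$ is dense among the continuous functions on $[0,1]$ that are symmetric about $1/2$.

By (\ref{reverse}), $\int x\,w_r\,ds=EM_n=0$ for all $r$. Hence $x(1-s)=-x(s)$ almost everywhere, and the measure $\tau(s)\,dx(s)$ is symmetric about $1/2$. As in Lemma 2 of \cite{YA10},
\[
E[n\bar X_n\ |\ S=s]=x(s)+\frac{r\tau(s)}{1-s}-\frac{r\tau(s)}s=-\frac{(\tau w_r)'(s)}{w_r(s)} .
\]
The finite variance implies that $x(s)\tau(s)\to0$ at both ends of $(0,1)$. Using (\ref{reverse}) again and integrating by parts, we find
\[
\sigma^2=E[n\bar X_nM_n]=\int_0^1w_r(s)\tau(s)\,dx(s),\qquad r=0,1,\ldots
\]
It follows that $\tau(s)\,dx(s)=\sigma^2ds$. So $x(s)$ is continuously differentiable and strictly increasing, and the density of $X$ at $x(s)$ is $\tau(s)/\sigma^2$. Since $\tau'(s)=-x(s)$, we have $d\tau/dx=-x\tau/\sigma^2$. Thus $\tau$ is proportional to $\exp(-x^2/2\sigma^2)$. As $\tau$ vanishes at both ends, $x(s)$ ranges over the whole line, and $X$ is normal.

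\end{document}
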